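\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\p}{\partial}
\newcommand{\D}{\mathcal D}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\cc}{c_{\rm cert}}
\newcommand{\cd}{c_{\rm disk}}

\title{A disk barrier for pointwise certificates of Fisher-information
convexity along the two-dimensional heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abu-Ajamieh and Huo used a pointwise sum-of-squares certificate to prove
\[
 I(t)I''(t)\geq 0.926764\,[I'(t)]^2
\]
for Fisher information along the planar heat flow. They also gave an example
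with ratio $0.94176\ldots$. We ask how much of this gap any pointwise
certificate can close, and show that the answer is at most about one
thousandth of it. Let $\cc$ be the best constant obtainable from a pointwise
inequality modulo a weighted divergence, where the flux is any $C^1$ function
of the log-density and finitely many of its derivatives. Let $\cd$ be the
sharp constant for radial heat flow in a disk with reflecting boundary. We
prove
\[
 \cc\leq\cd<0.92678 .
\]
With their certificate, this determines both constants to within
$1.6\times10^{-5}$. The first inequality is proved analytically on thin right
triangles. The second uses an explicit profile and a twenty-point quadrature
with a proved error bound. We also prove $II''\geq\kappa_d(I')^2$ on compact
manifolds of dimension $d=2,3,4$ with nonnegative Ricci curvature and empty or
convex reflecting boundary, with $\kappa_d=5/6,\,3/5,\,1/5$. The next sign
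condition, $I'''\leq0$, fails in every smooth bounded Euclidean domain of
dimension at least two. The sharp constant on $\R^2$ is not determined here.
\end{abstract}

\section{Introduction}

Let $f_t$ be a positive solution of
\begin{equation}
 \p_tf_t=\tfrac12\Delta f_t,
 \label{eq:heat}
\end{equation}
and put $u=\log f_t$. Spatial subscripts denote derivatives, and repeated
indices are summed. The Fisher information is
\begin{equation}
 I(t)=\int f_t\,u_iu_i .
\end{equation}
Let $c_*$ be the largest $c$ for which
\begin{equation}
 II''\geq c\,(I')^2
 \label{eq:mainineq}
\end{equation}
holds at positive time for every initial probability measure on $\R^2$.

Cheng and Geng conjectured \eqref{eq:mainineq} with $c=1$ \cite{CG}, and
Ledoux, Nair, and Wang proved it on the line \cite{LNW}. In the plane, Liu and
Gao obtained $c_*\geq1/2$ \cite{LG}, while Zou, Fan, Gao, and Wang showed that
$c_*<1$ \cite{ZFGW}. The best bounds we know are those of Abu-Ajamieh and Huo
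\cite{AH},
\begin{equation}
 0.926764\leq c_*<0.94176665012062 .
 \label{eq:AH}
\end{equation}
Their upper bound comes from a hexagonal pattern. Their lower bound comes from
a certificate of the following kind.

Write
\begin{equation}
 r=u_iu_i,\qquad q=u_{ij}u_{ij},\qquad
 d_3=u_{ijk}u_{ijk}-2u_{ij}u_{jk}u_{ki},\qquad
 \D_iV_i=\p_iV_i+u_iV_i .
\end{equation}
On $\R^2$ the averages of $r$, $q$, $d_3$ against $f_t$ are $I$, $-I'$, $I''$,
and $f_t\D_iV_i$ is a divergence. A \emph{jet} is a list of values of
$u,u_i,u_{ij},\ldots$. A \emph{flux} is an $\R^2$-valued $C^1$ function $J$ of
finitely many entries of the jet. We say that $c>0$ has a \emph{pointwise
certificate} if for every $\tau>0$ there is a flux $J$ such that
\begin{equation}
 d_3-2c\tau q+c\tau^2r\;\geq\;\D_iJ_i\qquad\text{for all jets.}
 \label{eq:certdef}
\end{equation}
When the divergence integrates to zero, averaging \eqref{eq:certdef} at
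$\tau=-I'/I$ gives \eqref{eq:mainineq}. Define
\begin{equation}
 \cc=\sup\{c:\ c\text{ has a pointwise certificate}\}.
\end{equation}
The order, growth, and algebraic form of $J$ are unrestricted, and the
remainder in \eqref{eq:certdef} need not be a sum of squares.

The computer-assisted identity of \cite[Section 3]{AH} is \eqref{eq:certdef}
with $c=0.926764$ and a rational flux with positive denominator. Its authors
report that their ansatz loses numerical feasibility just above this value,
and ask whether another denominator or a larger family of fluxes does better.
We ask for the limit of all such improvements: what is $\cc$, and does it have
a meaning of its own?

The answer involves a different heat flow. Let $\B$ be the unit disk, and set
\begin{equation}
 \cd=\inf\frac{I(t)I''(t)}{[I'(t)]^2},
\end{equation}
the infimum being over $t>0$ and over nonconstant positive \emph{radial}
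solutions of \eqref{eq:heat} in $\B$ with the Neumann boundary condition. We
obtain
\begin{equation}
 \boxed{0.926764\leq\cc\leq\cd<0.92678 .}
 \label{eq:main}
\end{equation}
The first inequality is the certificate of \cite{AH}, and the other two are
proved here. Thus that certificate is optimal among all pointwise certificates
to within $1.6\times10^{-5}$, and to the same accuracy its value is the sharp
constant of the disk. It also follows that either $c_*<0.92678$, so that the
hexagonal example is far from optimal, or the sharp planar inequality has no
pointwise certificate.

The appearance of the disk raises the question of whether
\eqref{eq:mainineq} survives on other convex domains, without symmetry. We
prove that it does, and that curvature can be allowed as well. On compact
manifolds of dimension $d=2,3,4$ with $\Ric\geq0$ and empty or convex Neumann
boundary,
\begin{equation}
 \boxed{II''\geq\kappa_d(I')^2,\qquad
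 \kappa_2=\tfrac56,\quad\kappa_3=\tfrac35,\quad\kappa_4=\tfrac15 .}
 \label{eq:mainconvex}
\end{equation}
No derivative of the curvature enters. Under these hypotheses $I'\leq0$ is
known in every dimension, by work of Ni \cite{Ni}. The extensions in
\cite{LL,FLZ} also concern $I$ and $I'$, and we know of no earlier sign theorem
for $I''$ in this generality. On $\R^d$ with $d\leq4$, the inequality
$I''\geq0$ is due to Guo, Yuan, and Gao \cite{GYG}.

Searching systematically over integrations by parts is a method of J\"ungel and
Matthes \cite{JM}. Its duality with measures on jets belongs to the theory of
occupation-measure relaxations \cite{CBFG,FT}. Such relaxations are known not
to be sharp in general \cite{FT,KRZ}, and the multivalued example of Korda and
Rios-Zertuche \cite{KRZ} is the closest precedent for our use of a measure on
jets that comes from a modified geometry. The boundary term that our triangles
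recover from their corners is akin to the polygon--circle paradox of plate
theory \cite{BP}.

\paragraph{Scope.}
The bound \eqref{eq:main} moves neither endpoint of \eqref{eq:AH}, and we do
not prove that $\cc<c_*$. It concerns inequalities valid for all jets, and does
not cover arguments that use analyticity or other global properties of $f_t$.
The only numerical step of ours is the evaluation of two one-dimensional
integrals in Section~\ref{sec:verification}.

\section{Heat-flow identities with a reflecting boundary}
\label{sec:identities}

Let $M$ be a compact connected Riemannian manifold with smooth, possibly empty,
boundary. Let $\nu$ be the outward normal and
$\II(X,Y)=\nabla_X\nu\cdot Y$. The boundary is convex if $\II\geq0$. Indices
now denote covariant derivatives in an orthonormal frame. For $f=e^u$ put
\begin{equation}
 \avg\Phi=\int_Mf\,\Phi,\qquad h=u_{ii},\qquad
 \sigma=u_iu_{ij}u_j,\qquad m=h+r=\frac{\Delta f}{f}.
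\end{equation}
We do not normalize $f$, since its mass cancels from \eqref{eq:mainineq}. If
$\p_\nu u=0$, the divergence theorem gives
\begin{equation}
 \avg{m\Phi+u_i\Phi_i}=0
 \label{eq:IBP}
\end{equation}
for every smooth $\Phi$. Differentiating the boundary condition along the
tangent vector $\nabla u$ gives
\begin{equation}
 \nu_iu_{ij}u_j=-\II(\nabla u,\nabla u)\qquad\text{on }\p M .
 \label{eq:II}
\end{equation}

Along the Neumann heat flow $\p_tu=m/2$. Hence $\p_\nu m=0$ and
\begin{equation}
 \p_tr=u_im_i,\qquad \p_tm=\tfrac12\Delta m+u_im_i .
\end{equation}
By \eqref{eq:IBP},
\begin{equation}
 I'=\avg{u_im_i+\tfrac12mr}=-\avg\Psi,\qquad \Psi=m^2-\tfrac12mr .
\end{equation}
With $\Phi=2m-r/2$, a second differentiation gives
\[
 -I''=\avg{\tfrac12m\Psi+\Phi\,\p_tm-\tfrac12m\,u_im_i}.
\]
Integration by parts turns the first two terms into
\[
 \avg{\tfrac12m\Psi}=\tfrac12\avg{m\sigma-\Phi u_im_i},\qquad
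 \avg{\Phi\,\p_tm}=\tfrac12\avg{\Phi u_im_i-\Phi_im_i},
\]
where $\Phi_i=2m_i-u_{ij}u_j$. We therefore define
\begin{equation}
 \tilde q=-u_im_i-\tfrac12mr,\qquad
 \tilde d=m_im_i-\tfrac12m_iu_{ij}u_j+\tfrac12m(u_im_i-\sigma),
\end{equation}
and, for any smooth $u$ with $\p_\nu u=0$,
\begin{equation}
 \boxed{I=\avg r,\qquad Q=\avg{\tilde q},\qquad D=\langle\tilde d\,\rangle .}
 \label{eq:IQD}
\end{equation}
We have shown that $I'=-Q$ and $I''=D$ along the flow. These formulas contain
no curvature or boundary term.

We next compare them with $q$ and $d_3$. In flat space,
\begin{equation}
 q-\tilde q=\D_k\left(u_{kj}u_j+\tfrac12ru_k\right).
 \label{eq:qflat}
\end{equation}
Put $S_1=u_{ij}u_{ijk}u_k$, $S_2=h_iu_{ij}u_j$, and
$S_3=u_iu_{ij}u_{jk}u_k$. Since $m_i=h_i+2u_{ij}u_j$,
\[
 \tilde d=h_ih_i+\tfrac72S_2+3S_3+\tfrac12m(h_iu_i+\sigma).
\]
Still in flat space, the product rule gives
\begin{align*}
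 \D_k(u_{ij}u_{ijk}-u_{kj}h_j)&=u_{ijk}u_{ijk}-h_ih_i+S_1-S_2,\\
 \D_k(u_{ki}u_{ij}u_j)&=u_{ij}u_{jk}u_{ki}+S_1+S_2+S_3,\\
 \D_k(m\,u_{kj}u_j)&=S_2+2S_3+m(h_iu_i+q+\sigma),\\
 \D_k(q\,u_k)&=2S_1+mq .
\end{align*}
Adding these with weights $1,-2,-\frac12,\frac12$ yields
\begin{equation}
 d_3-\tilde d=\D_k\left(u_{ij}u_{ijk}-u_{kj}h_j-2u_{ki}u_{ij}u_j
 -\tfrac12m\,u_{kj}u_j+\tfrac12q\,u_k\right).
 \label{eq:dflat}
\end{equation}

Now let $u=U(\rho)$, $\rho=|x|$, be smooth on the closed disk, with $U'(1)=0$.
Its Hessian has eigenvalues $a=U''$ and $b=U'/\rho$. On the unit circle
$\nabla u=0$, $b=0$, and $b'=a$. There the field in \eqref{eq:qflat} vanishes,
and the field in \eqref{eq:dflat} has normal component
$aa'+bb'-a(a'+b')=-a^2$. Consequently
\begin{equation}
 \boxed{Q=\avg q,\qquad D=\avg{d_3}+2\pi e^{U(1)}U''(1)^2}
 \label{eq:diskQD}
\end{equation}
for radial Neumann functions on $\B$. In particular $Q>0$ unless $u$ is
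constant.

\section{Why every planar certificate applies to the disk}
\label{sec:triangle}

Integrating \eqref{eq:certdef} over $\B$ leaves a boundary flux about which we
know nothing. A straight edge is better: if $u$ is even across it, a flux that
respects reflections has no normal component there. We will therefore replace
a thin sector of the disk by a right triangle. The cost of straightening the
arc turns out to be exactly the boundary term in \eqref{eq:diskQD}.

Throughout this section $U$ is a nonconstant smooth radial function on the
closed disk with $U'(1)=0$. We extend it smoothly and radially to a slightly
larger disk, and put $a_0=U''(1)$.

\subsection{A function on a thin triangle}

For small $\delta>0$ let $T$ be the closed triangle with vertices
\[
 O=(0,0),\qquad A=(1,0),\qquad C=(1,\delta).
\]
Its angle at $C$ is $\omega=\frac\pi2-\arctan\delta$. Set
\begin{equation}
 \beta=\frac\pi\omega>2,\qquad\text{so that}\qquad
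 \omega(\beta-2)=2\arctan\delta .
 \label{eq:beta}
\end{equation}
Let $(s,\varphi)$ be polar coordinates at $C$, with $\varphi=0$ on $CA$ and
$\varphi=\omega$ on $CO$. Then $1-x_1=s\sin\varphi$. Define
\begin{align}
 U^A&=U(1)+\frac{a_0}2(1-x_1)^2
     =U(1)+\frac{a_0}4\left(s^2-s^2\cos2\varphi\right),\\
 U^C&=U(1)+\frac{a_0}4\left(s^2-\delta^{2-\beta}s^\beta\cos\beta\varphi\right).
 \label{eq:UC}
\end{align}
The function $U$ is even across the two sides through $O$. The same holds for
$U^A$ at $A$ and for $U^C$ at $C$.

Fix a smooth function $\chi$ equal to $1$ on $[0,0.6]$ and to $0$ on
$[0.9,\infty)$. Let $\chi^A=\chi(|x-A|/\delta)$ and $\chi^C=\chi(s/\delta)$,
and put
\begin{equation}
 u=\chi^CU^C+(1-\chi^C)\left[\chi^AU^A+(1-\chi^A)U\right].
 \label{eq:glue}
\end{equation}
This function is locally even across each side:
\begin{enumerate}
\item Near $OA$ we have $\chi^C=0$, and $U,U^A,\chi^A$ are even.
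\item Near $OC$ we have $\chi^A=0$, because the distance from $A$ to $OC$ is
$\delta/\sqrt{1+\delta^2}>0.9\,\delta$. There $U,U^C,\chi^C$ are even.
\item Every point of $AC$ lies within $\delta/2$ of $A$ or $C$. Hence the
coefficient of $U$ vanishes near $AC$, and $U^A,U^C,\chi^A,\chi^C$ are even.
\end{enumerate}
It is smooth on $T$ except at $C$.

\subsection{The corner supplies the boundary term}

Let $\Sigma=T\cap\{s<0.6\,\delta\}$, a circular sector of angle $\omega$. The
function $U^A$ is the quadratic Taylor polynomial of $U$ at $A$. So for
$0\leq j\leq3$ the $j$th derivatives of $U-U^A$ are $O(\delta^{3-j})$ within
distance $2\delta$ of $A$. Also
\[
 U^C-U^A=\frac{a_0\delta^2}4
 \left[(s/\delta)^2\cos2\varphi-(s/\delta)^\beta\cos\beta\varphi\right].
\]
Since $\beta-2=O(\delta)$, this difference obeys the same bounds where
$0.6\leq s/\delta\leq0.9$. The $j$th derivatives of the cutoffs are
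$O(\delta^{-j})$. It follows that $u$ and its derivatives up to order three are
bounded on $T\setminus\Sigma$, uniformly in $\delta$. Moreover $u=U$ outside a
set of area $O(\delta^2)$.

On $\Sigma$ we have $u=U^C=U(1)+O(\delta^2)$, and the first and second
derivatives are uniformly bounded. For a holomorphic function $F$, the squared
norm of the third derivative tensor of $\operatorname{Re}F$ is $4|F'''|^2$.
Using \eqref{eq:beta},
\begin{align}
 \int_\Sigma u_{ijk}u_{ijk}
 &=\frac{a_0^2}4\,\beta^2(\beta-1)^2(\beta-2)^2\,\delta^{4-2\beta}\,
   \omega\int_0^{0.6\delta}s^{2\beta-5}\,ds\notag\\
 &=\frac{a_0^2}4\,\beta^2(\beta-1)^2(0.6)^{2\beta-4}\arctan\delta
  \;=\;a_0^2\delta+O(\delta^2).
\end{align}
The triangle differs from a sector of $\B$ of angle $\arctan\delta$ by area
$O(\delta^3)$. Comparing with \eqref{eq:diskQD}, we find
\begin{equation}
 \boxed{\frac{2\pi}\delta\int_Te^u\,(r,\,q,\,d_3)=(I,\,Q,\,D)+O(\delta),}
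 \label{eq:limit}
\end{equation}
where the right-hand side is evaluated for $U$ on $\B$.

It remains to remove the singularity at $C$. Keep $\delta$ fixed and multiply
the term $s^\beta\cos\beta\varphi$ in \eqref{eq:UC} by $1-\chi(s/\eta)$. This
preserves evenness and makes $u$ a quadratic polynomial near $C$. The change in
$u$ has $C^2$ and $H^3$ norms $O(\eta^{\beta-2})$, which tend to zero with
$\eta$ because $\beta>2$. For small enough $\eta$, therefore, $u$ is smooth on
$T$, is locally even across every side, and still satisfies \eqref{eq:limit}.

\subsection{A measure that satisfies every integration by parts}

Write $\mathsf j(x)$ for the jet of $u$ at $x$. The group $O(2)$ acts on jets
through its action on tensors. Choose $x\in T$ with density $e^u/Z$, where
$Z=\int_Te^u$, and choose an independent Haar-distributed $R\in O(2)$. Let $\E$
denote expectation for the random jet $R\,\mathsf j(x)$.

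For a flux $J$ put $J^R(\mathsf j)=R^{-1}J(R\,\mathsf j)$ and
$\bar J=\int J^R\,dR$. The weighted divergence commutes with orthogonal changes
of coordinates, so
$(\D_iJ_i)(R\,\mathsf j)=(\D_iJ^R_i)(\mathsf j)$. Hence
\begin{equation}
 \E[\D_iJ_i]=\frac1Z\int_Te^u\,\D_i\bar J_i
 =\frac1Z\int_{\p T}e^u\,\bar J\cdot\nu .
\end{equation}
By construction $\bar J(S\mathsf j)=S\bar J(\mathsf j)$ for all $S\in O(2)$. At
a point on a side of $T$, let $S$ be the reflection that reverses $\nu$.
Evenness gives $S\mathsf j=\mathsf j$. Thus $S\bar J=\bar J$, and
$\bar J\cdot\nu=0$. Therefore
\begin{equation}
 \boxed{\E[\D_iJ_i]=0\quad\text{for every flux }J .}
 \label{eq:null}
\end{equation}

\begin{theorem}[Disk barrier]
\label{thm:barrier}
Let $U$ be a nonconstant smooth radial function on the closed disk with
$U'(1)=0$, and let $I,Q,D$ be its functionals \eqref{eq:IQD}. For every
$\varepsilon>0$ there is a probability measure on jets, with each entry
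bounded, that satisfies \eqref{eq:null} and
\[
 \E r>0,\qquad \E q>0,\qquad
 \frac{\E r\;\E d_3}{(\E q)^2}<\frac{ID}{Q^2}+\varepsilon .
\]
Consequently $\cc\leq\cd$.
\end{theorem}

\begin{proof}
The first statement follows from \eqref{eq:limit} and \eqref{eq:null} for small
$\delta$. If $c$ has a pointwise certificate, apply $\E$ to
\eqref{eq:certdef} with $\tau=\E q/\E r$. This gives
$c\leq\E r\,\E d_3/(\E q)^2$, and hence $c\leq ID/Q^2$. Now take $U=\log f_t$
for any flow in the definition of $\cd$.
\end{proof}

Since $\E$ is an expectation, it obeys the inequalities of Cauchy--Schwarz,
H\"older, and Jensen. Combining these with integration by parts therefore does
not evade the barrier.

\section{A lower-bound certificate under nonnegative curvature}
\label{sec:convex}

We return to a compact manifold $M$ of dimension $d\geq2$ and a smooth $u$ with
$\p_\nu u=0$. As in \cite{AH}, an auxiliary parameter makes the problem linear.
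For $\theta\in\R$ let
\begin{equation}
 F(\theta)=D-2\theta Q+\theta^2I .
\end{equation}
One identity for $F$ will give both \eqref{eq:mainconvex} and the formula used
for the upper construction.

\subsection{Four integrations by parts}

Taking $\Phi=r,\ r^2,\ mr$ in \eqref{eq:IBP} shows that
\[
 N_0=mr+2\sigma,\qquad N_1=mr^2+4r\sigma,\qquad
 N_2=m^2r+r\,u_im_i+2m\sigma
\]
have zero average. Curvature enters only through
\[
 N_3=rq+2u_iu_{ij}u_{jk}u_k+r\,u_im_i-r\sigma .
\]
Bochner's formula gives
$\D_i(r\,u_{ij}u_j)=N_3+r\,\Ric(\nabla u,\nabla u)$. By \eqref{eq:II},
\begin{equation}
 \avg{N_3}=-\avg{r\,\Ric(\nabla u,\nabla u)}
 -\int_{\p M}fr\,\II(\nabla u,\nabla u).
 \label{eq:N3}
\end{equation}
For constants $\lambda_0,\ldots,\lambda_3$ define
\begin{equation}
 G=\tilde d-2\theta\tilde q+\theta^2r
 +\lambda_0\theta N_0+\lambda_1N_1+\lambda_2N_2+\lambda_3N_3 .
\end{equation}
Then
\begin{equation}
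 F(\theta)=\avg G-\lambda_3\avg{N_3}.
 \label{eq:FG}
\end{equation}

\subsection{The local identity}

Where $r=0$ we have $G=m_im_i\geq0$. Elsewhere choose a frame whose first
vector is $\nabla u/\sqrt r$. Put $a=u_{11}$ and $b=h-a$, so that
$m=a+b+r$ and $\sigma=ra$. Let $A^\circ$ be the traceless part of
$(u_{\alpha\gamma})_{\alpha,\gamma\geq2}$. Then
\[
 q=a^2+\frac{b^2}{d-1}+2\sum_{\alpha\geq2}u_{1\alpha}^2+|A^\circ|^2 .
\]
Set $w=\theta+\frac14b+\frac14(1+2\lambda_2+2\lambda_3)r$. Completing the
square in $\nabla m$ gives
\begin{equation}
\boxed{\begin{aligned}
 G={}&\left(m_1+\sqrt r\,w\right)^2+r\,\mathcal R+\lambda_3r|A^\circ|^2\\
 &+\sum_{\alpha\geq2}\left[\left(m_\alpha-\tfrac14\sqrt r\,u_{1\alpha}\right)^2
 +\left(4\lambda_3-\tfrac1{16}\right)r\,u_{1\alpha}^2\right],
\end{aligned}}
\label{eq:local}
\end{equation}
where $\mathcal R$ is the following quadratic form in $(a,b,r,\theta)$:
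\begin{equation}
\begin{aligned}
 \mathcal R={}&\theta^2-w^2+\theta m-\tfrac12ma
 +(\lambda_0\theta+\lambda_2m)(m+2a)\\
 &+\lambda_1r(m+4a)+\lambda_3\Big(3a^2+\frac{b^2}{d-1}-ra\Big).
\end{aligned}
\label{eq:R}
\end{equation}

We use the multipliers
\[
\begin{array}{c|cccc}
 d&\lambda_0&\lambda_1&\lambda_2&\lambda_3\\\hline
 2&-1/3&0.052&0.080&0.120\\
 3&-1/3&0.045&0.085&0.115\\
 4&-0.29&0.060&0.075&0.150
\end{array}
\]
in which the decimals are exact. Substitution in \eqref{eq:R} gives,
respectively,
\begin{align*}
 \mathcal R&=\tfrac1{10}\left(a-\tfrac9{10}b-\tfrac15r\right)^2
  +\tfrac1{2000}(b+r)^2
  +\left(\tfrac7{125}b^2+\tfrac16b\theta\right)
  +\left(\tfrac1{200}r^2-\tfrac1{30}r\theta\right),\\
 \mathcal R&=\tfrac1{10}\left(a-\tfrac45b-\tfrac14r\right)^2
  +\left(\tfrac2{125}b^2+\tfrac16b\theta\right)
  +\left(\tfrac1{800}r^2-\tfrac1{30}r\theta\right),\\
 \mathcal R&=\tfrac7{40}\left(a-\tfrac47b-\tfrac17r+\tfrac{13}{35}\theta\right)^2
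  +\tfrac1{44800}(r+4b+80\theta)^2
  +\left(\tfrac1{200}b^2+\tfrac{27}{100}b\theta\right)-\tfrac{167}{1000}\theta^2 .
\end{align*}
Dropping the squares and minimizing each remaining bracket, we obtain
$\mathcal R\geq-\epsilon_d\theta^2$, with
\begin{equation}
 \epsilon_2=\tfrac{181}{1008}<\tfrac15,\qquad
 \epsilon_3=\tfrac{21}{32}<\tfrac23,\qquad
 \epsilon_4=\tfrac{953}{250}<4 .
 \label{eq:eps}
\end{equation}

\begin{theorem}[Convexity under nonnegative curvature]
\label{thm:convex}
Let $M$ be a compact connected Riemannian manifold of dimension
$d\in\{2,3,4\}$ with $\Ric\geq0$, whose boundary is empty or smooth and convex.
Every positive solution of \eqref{eq:heat} with the Neumann condition
satisfies, for $t>0$,
\[
 I(t)I''(t)\geq\kappa_d\,[I'(t)]^2,\qquad
 (\kappa_2,\kappa_3,\kappa_4)=\left(\tfrac56,\tfrac35,\tfrac15\right).
\]
\end{theorem}

\begin{proof}
We may assume $I>0$. In each case $\lambda_3>1/64$, so \eqref{eq:local} gives
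$G\geq-\epsilon_d\theta^2r$. By \eqref{eq:N3}, $\avg{N_3}\leq0$. Hence
\eqref{eq:FG} and \eqref{eq:eps} give
\[
 D-2\theta Q+\kappa_d^{-1}\theta^2I\;\geq\;F(\theta)+\epsilon_d\theta^2I\;\geq\;0 .
\]
Take $\theta=\kappa_dQ/I$.
\end{proof}

\section{The explicit upper construction in the disk}
\label{sec:upper}

\subsection{Radial derivative algebra}

Let $u$ be a radial Neumann function on $\B$. Both terms in \eqref{eq:N3}
vanish, as do $m_2$, $u_{12}$, and $A^\circ$. Choose
\[
 (\lambda_0,\lambda_1,\lambda_2,\lambda_3)
 =\left(-\tfrac13,\tfrac1{120},\tfrac18,\tfrac1{24}\right).
\]
Then $a$ drops out of \eqref{eq:R}, and \eqref{eq:FG} becomes
\begin{equation}
 F(\theta)=\avg{\left[m_1+\sqrt r\left(\theta+\tfrac b4+\tfrac r3\right)\right]^2
 +r\left(\tfrac5{48}b^2+\tfrac{11}{120}br+\tfrac1{45}r^2+\tfrac16\theta b\right)} .
 \label{eq:radial}
\end{equation}
With $b=\theta=0$ this is the one-dimensional sum of squares of \cite{CG}. For
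a radially decreasing density $b$ is negative, and the last term can make
$F(\theta)$ negative.

Write
\[
 f=\psi(y)^{3/2},\qquad y=1-|x|^2,\qquad z=1-y,\qquad L=\psi'/\psi,
\]
with primes now denoting $d/dy$. The Neumann condition is $\psi'(0)=0$. We
assume $\psi'>0$ on $(0,1]$. Since $\Delta f=4zf''-4f'$,
\[
 b=-3L,\qquad r=9zL^2,\qquad m=6z\,\frac{\psi''}\psi+3zL^2-6L .
\]
Differentiating $m$ and dividing by $u'=3L/2$ gives
\[
 \frac{m_1}{\sqrt r}=\frac{m'}{u'}=\frac P{\psi'}+2L-4zL^2,
 \qquad P=4z\psi'''-8\psi'' .
\]
The area element is $\pi\,dy$. Thus \eqref{eq:radial} yields
\begin{equation}
 \boxed{I=9\pi\int_0^1W\,dy,\qquad F(\theta)=9\pi\int_0^1V\,dy,}
 \label{eq:WV}
\end{equation}
where
\begin{align}
 W&=z\,\psi^{-1/2}\psi'^2,\label{eq:W}\\
 V&=z\,\psi^{-1/2}\left[P+\psi'\left(\theta+\tfrac54L-zL^2\right)\right]^2
 +W\left(\tfrac{15}{16}L^2-\tfrac{99}{40}zL^3+\tfrac95z^2L^4-\tfrac\theta2L\right).
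 \label{eq:V}
\end{align}

\subsection{A polynomial profile}

Take $\theta=13.04$ and $\psi=g_1g_2$, where
\begin{equation}
\begin{aligned}
 g_1&=1-0.62y+3.53y^2,\\
 g_2&=1+0.62y+0.16y^2+0.12y^3+0.15y^4-0.064y^5 .
\end{aligned}
\label{eq:profile}
\end{equation}
These decimals are exact, as are those in the expansions
\begin{align*}
 \psi&=1+3.3056y^2+2.2094y^3+0.6404y^4+0.2666y^5+0.56918y^6-0.22592y^7,\\
 P&=0.136-97.5984y-58.9728y^2+166.5664y^3-599.5824y^4+265.68192y^5 .
\end{align*}
In particular $\psi'(0)=0$ and $\psi'>0$ on $(0,1]$.
Section~\ref{sec:verification} shows that
\begin{equation}
 \int_0^1W\,dy<7.4667,\qquad \int_0^1V\,dy<-100.313 .
 \label{eq:numbers}
\end{equation}
Since $100.313/(7.4667\cdot13.04^2)>0.079008$, it follows that
\[
 D-2\theta Q+1.079008\,\theta^2I<0 .
\]
The left-hand side is at least $D-Q^2/(1.079008\,I)$. Therefore
\begin{equation}
 \boxed{\frac{ID}{Q^2}<\frac1{1.079008}<0.92678 .}
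 \label{eq:ratio}
\end{equation}

\subsection{Positive heat time}

Let $f_t$ be the Neumann heat flow from this $f$. It is radial, and $f_t\geq1$.
If $\Delta_N$ is the Neumann Laplacian, the domain of $(1-\Delta_N)^{3/2}$
consists of the functions in $H^3(\B)$ with zero normal derivative. This space
contains $f$, so $f_t\to f$ in $H^3$ as $t\downarrow0$. In two dimensions
$H^3\subset W^{2,4}\subset C^1$. Hence $\log f_t\to\log f$ in $H^3$, and the
functionals \eqref{eq:IQD} converge. So \eqref{eq:ratio} also holds for $f_t$
at small positive times.

\begin{theorem}[The limit of pointwise certificates]
\label{thm:main}
We have
\[
 \cc\leq\cd<0.92678 .
\]
With the certificate of \cite{AH}, both constants lie in
$[0.926764,\,0.92678)$.
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:barrier}. The second is
\eqref{eq:ratio} at small positive time. The identity of \cite{AH} gives
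$\cc\geq0.926764$.
\end{proof}

\section{Verification and reproducibility}
\label{sec:verification}

We establish \eqref{eq:numbers} with the twenty-point Gauss--Legendre rule on
$[0,1]$, beginning with a bound for its error.

Let $\Gamma=\{y\in\mathbb C:|y|+|1-y|\leq\frac54\}$ be the closed Bernstein
ellipse of parameter $2$. On $\Gamma$ we have $|y|,|z|\leq\frac98$ and
$|y-\frac12|\leq\frac58$. The roots $\zeta,\bar\zeta$ of $g_1$ satisfy
\[
 |\operatorname{Im}\zeta|>0.52,\qquad
 |\zeta|+|1-\zeta|=\frac{1+\sqrt{3.91}}{\sqrt{3.53}}>\frac54+\frac13 .
\]
Each point of $\Gamma$ is therefore farther than $1/6$ from both roots, and
farther than $0.52$ from one of them. This gives $|g_1|>0.305$ and
$|g_1'/g_1|<8$. The Taylor coefficients of $g_2$ at $\frac12$ are
\[
 1.372375,\quad0.925,\quad0.485,\quad0.26,\quad-0.01,\quad-0.064,
\]
so $|g_2|>0.53$ and $|g_2'|<1.9$ on $\Gamma$. Bounding $\psi'$ and $P$ term by
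term, we have on $\Gamma$
\[
 |\psi|>0.16,\qquad|L|<12,\qquad|\psi'|<31,\qquad|P|<1900 .
\]
Thus $W$ and $V$ extend holomorphically to a neighbourhood of $\Gamma$, and on
$\Gamma$
\[
 |W|<3000,\qquad
 |V|<\tfrac98\cdot\tfrac52\left(7800^2+31^2\cdot53000\right)<4\times10^8 .
\]

By Bernstein's theorem \cite[Theorem 8.2]{T}, a function holomorphic and
bounded by $K$ in $\Gamma$ is within $2K\cdot2^{-n}$ of a polynomial of degree
$n$, uniformly on $[0,1]$. The Gauss rule is exact up to degree $39$, and its
weights are positive with sum one. Its error is therefore at most
$4K\cdot2^{-39}$. This is less than $3\times10^{-8}$ for $W$, and less than
$0.003$ for $V$.

The nodes come in pairs $y,1-y$ with a common weight. Evaluating
\eqref{eq:W} and \eqref{eq:V} gives
\begin{center}
\begin{tabular}{ccrr}
\toprule
 $y$&weight&$W(y)+W(1-y)$&$V(y)+V(1-y)$\\
\midrule
 0.00343570&0.00880700&0.4395&$-4.164$\\
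 0.01801404&0.02030071&2.2153&$-22.129$\\
 0.04388279&0.03133602&5.0354&$-54.509$\\
 0.08044151&0.04163837&8.3812&$-100.021$\\
 0.12683405&0.05096506&11.7252&$-154.365$\\
 0.18197316&0.05909727&14.6645&$-208.968$\\
 0.24456650&0.06584432&16.9827&$-250.847$\\
 0.31314696&0.07104805&18.6304&$-267.543$\\
 0.38610707&0.07458649&19.6585&$-259.909$\\
 0.46173674&0.07637669&20.1460&$-246.546$\\
\midrule
 \multicolumn{2}{c}{weighted sum}&7.46663&$-100.3167$\\
\bottomrule
\end{tabular}
\end{center}
As a sample of the intermediate values, at $y=0.53826326$ one finds
\[
 \psi\approx2.378965,\quad\psi'\approx6.106154,\quad P\approx-81.83354,\quad
 W\approx11.16184,\quad V\approx-147.2104 .
\]

The ten displayed weights sum to $\frac12$. An error of one unit in the last
place of every function value thus changes the two sums by at most $0.00005$
and $0.0005$. Adding the quadrature errors gives \eqref{eq:numbers}.

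The table was evaluated in ordinary decimal arithmetic with guard digits, not
by a machine-certified interval computation. As a separate check, the
ten-point rule, which shares no node with the one above, gives $7.46664$ and
$-100.3169$.

\section{Power convexity, higher derivatives, and open directions}

\subsection{Power convexity}

For $0<\alpha<1$, convexity of $I^\alpha$ is equivalent to
\eqref{eq:mainineq} with $c=1-\alpha$. By Theorem~\ref{thm:main}, the least
exponent that works for all radial Neumann flows in the disk satisfies
\begin{equation}
 \boxed{0.07322<\alpha_{\rm disk}\leq0.073236 ,}
\end{equation}
and no pointwise certificate reaches an exponent $\alpha\leq0.07322$ in the
plane. Under the hypotheses of Theorem~\ref{thm:convex}, the functions
$I^{1/6}$, $I^{2/5}$, and $I^{4/5}$ are convex in dimensions two, three, and
four respectively.

\subsection{Why the sign pattern stops at the second derivative}

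On the line $I'''\leq0$ \cite{CG}, and the alternation of signs first fails for
$I''''$ \cite{GS}. A curved wall breaks it one order earlier.

Let $\Omega\subset\R^d$, $d\geq2$, be a smooth bounded domain, and let
$\mathcal S$ be the space of finite sums of Neumann eigenfunctions. This space
is dense in $C(\bar\Omega)$, because the Neumann semigroup is strongly
continuous there and its eigenfunction expansion converges uniformly at
positive time. The flow from a positive $f\in\mathcal S$ is smooth across
$t=0$. Differentiate $I=-2\frac d{dt}\int f\log f$ three more times and use
$\int u\,\Delta^4f=\int h\,\Delta^3f$. The result is
\[
 -8I'''=\int_\Omega\left[(h+4m)\Delta^3f+\frac{3(\Delta^2f)^2}f
 -6m^2\Delta^2f+2fm^4\right].
\]
On the boundary $\p_\nu m=0$, and \eqref{eq:II} gives
$\p_\nu h=-\p_\nu r=2\,\II(\nabla u,\nabla u)$. Moving one Laplacian in the
first term therefore yields
\begin{equation}
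 -8I'''=\mathcal A(f)-2\int_{\p\Omega}\Delta^2f\;\II(\nabla u,\nabla u).
 \label{eq:third}
\end{equation}
Here $\mathcal A(f)$ is an interior integral involving at most four derivatives
of $f$, and at most quadratic in the fourth. It is continuous on the positive
functions in $W^{4,p}(\Omega)$ for any fixed $p\in(d,\infty)$. The boundary
term is not controlled by this norm.

\begin{theorem}[Failure at higher order]
In every smooth bounded domain $\Omega\subset\R^d$, $d\geq2$, there is a
positive Neumann solution of \eqref{eq:heat} with the following property: for
each $j\geq3$, one has $(-1)^jI^{(j)}(t)<0$ at some $t>0$.
\end{theorem}

\begin{proof}
Near a boundary point farthest from the origin, $\II$ is positive definite. By
density, some positive $f\in\mathcal S$ is nonconstant on a connected piece of
that part of the boundary. Then $\Theta=\II(\nabla u,\nabla u)$ is not
identically zero.

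Fix $\Lambda>0$. Extend $\Lambda\Theta$ into thinner and thinner boundary
layers, approximate uniformly by elements of $\mathcal S$, and subtract the
means. This gives $v_n\in\mathcal S$ of mean zero with $v_n\to\Lambda\Theta$
uniformly on $\p\Omega$ and $v_n\to0$ in $L^p(\Omega)$. Let
$\phi_n\in\mathcal S$ be the mean-zero solution of $\Delta^2\phi_n=v_n$. Two
applications of elliptic regularity for the Neumann problem give $\phi_n\to0$
in $W^{4,p}$. By \eqref{eq:third},
\[
 I'''[f+\phi_n]\longrightarrow I'''[f]+\frac\Lambda4\int_{\p\Omega}\Theta^2 .
\]
For large $\Lambda$ and then large $n$, the flow from $f+\phi_n$ is positive
and has $I'''>0$ at small positive times.

Along this flow all derivatives of $I$ tend to zero as $t\to\infty$. If
$(-1)^jI^{(j)}\geq0$ held on $(0,\infty)$ for some $j>3$, repeated integration
from infinity would give $I'''\leq0$, a contradiction.
\end{proof}

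Together with Theorem~\ref{thm:convex} and \cite{Ni}, this settles the sign
pattern on smooth bounded convex domains of dimension two, three, and four. The
inequality $(-1)^jI^{(j)}\geq0$ holds for all positive Neumann solutions if and
only if $j\leq2$.

\subsection{Open directions}

The width of \eqref{eq:main} suggests that $\cc=\cd$ exactly. Since equal disks
do not tile the plane, we also expect $\cd<c_*$. Neither statement is proved
here. By Theorem~\ref{thm:barrier}, a proof of the second must use some
property of the plane beyond integration by parts and pointwise inequalities.
Finally, the best constant valid for all smooth bounded convex planar domains
lies in $[5/6,\,0.92678)$. Is it equal to $\cd$?

\end{document}
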